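# A paired-row method for jointly dominant vertical complementarity problems, with strongly polynomial solution of the piecewise affine case

Claude

*Autonomous unpublished manuscript*

**Abstract:** The convergence theory of the two-step modulus-based method for vertical nonlinear complementarity problems assumes dominance relations among the $s$ system matrices of order $n$. We show that these relations make the problem itself easy. Suppose that the diagonals are positive, that the entrywise maximum of the absolute Jacobi matrices has spectral radius $\rho<1$, and that the nonlinear terms are componentwise, continuous and nondecreasing. After a diagonal scaling, one ordinary linear complementarity problem then shrinks any cube containing the solution by the factor $2/3$, regardless of $n$, $s$, $\rho$ and the nonlinear terms. For piecewise affine terms, the exact solution is found in strongly polynomial time. For constant terms and matrices without conflicting signs, $ns$ pivots suffice. Extending the strongly polynomial bound to strictly diagonally dominant matrices with $\rho<1+\varepsilon$ would extend it to all discounted turn-based stochastic games.

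**Keywords:** vertical nonlinear complementarity problem; $H$-matrix; strongly polynomial algorithm; stochastic game

**Mathematics Subject Classification:** 65K15, 90C33, 91A15

## 1. Introduction

Given $M_1,\dots,M_s\in\mathbb R^{n\times n}$ and mappings $u_1,\dots,u_s:\mathbb R^n\to\mathbb R^n$, the vertical nonlinear complementarity problem (VNCP) asks for $z\in\mathbb R^n$ with

$$\min\{z,\ M_1z+u_1(z),\ \dots,\ M_sz+u_s(z)\}=0\tag{1.1}$$

in every component. Throughout, each $M_a$ has a positive diagonal, and the $i$th component of $u_a(z)$ is a continuous nondecreasing function $u_{ai}(z_i)$. Constant $u_a$ give the vertical linear complementarity problem (VLCP) of Cottle and Dantzig [3], whose case $s=1$ is the linear complementarity problem (LCP). Such problems describe discretized Bellman equations and stochastic games.

Modulus-based splitting methods were developed for the VLCP in [10] and for the VNCP in [16]; a related fixed-point method is given in [15]. Guo, Lu and Zheng [4] introduced a two-step method and analyzed it for arbitrary $s$. They require each splitting to be dominated by a dyadic mean of the later ones, so that the nested absolute values in their estimate telescope. These relations are not needed for unique solvability, which leads to our question: *do they only serve the convergence proof, or do they make the problem easier to solve?*

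Write $M_a=D_{M_a}-B_{M_a}$, where $D_{M_a}$ is the diagonal part. The hypotheses of [4] imply

$$\rho(E)<1,\qquad E=\max_{1\le a\le s}D_{M_a}^{-1}|B_{M_a}|,\tag{1.2}$$

where the maximum is entrywise. This condition is known from error bounds [18], and we call it *joint dominance*. It allows arbitrary signs, and $\rho(E)$ may be arbitrarily close to $1$. Under (1.2) we prove the following.

1. After a diagonal scaling, one evaluation of the $u_a$ and one LCP of order $n$ shrink a cube containing the solution by the factor $2/3$. No Lipschitz bound on the $u_a$ is needed.
2. If the $u_a$ are piecewise affine, then (1.1) can be solved exactly in strongly polynomial time.
3. If the $u_a$ are constant, and no two matrices have entries of opposite sign in the same position, then $ns$ pivots suffice.

The closest earlier results are as follows. For $s=1$, the LCP with an $H_+$-matrix is solved in $n$ pivots by Pang and Chandrasekaran [12]. For $s\ge2$, VLCPs with strictly diagonally dominant (s.d.d.) matrices encode discounted turn-based stochastic games; see [8]. The strongly polynomial bounds of Ye [17], Hansen, Miltersen and Zwick [5], and Akian and Gaubert [1] require the discount factor, or a corresponding spectral radius, to stay away from $1$. Recent preprints give a quasipolynomial algorithm for turn-based games [11] and announce polynomial-time approximation of game values [19], but we know of no strongly polynomial bound at arbitrary discount. The announced strongly polynomial algorithm for linear programming [20] covers s.d.d. VLCPs with $Z$-matrices, through a formulation that can fail under (1.2); see Example 5.2. For the equation $z-C|z|=c$, Radons [13] gives a direct method when $\|C\|_\infty<1/2$ and for some structured classes. Polynomial solvability of $Ax-|x|=b$ under $\rho(|A^{-1}|)<1$ is reported in [6].

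We use three known ideas: proximity and scaling for separable nonlinearities [7], discarding constraints by means of an approximate solution [14, 17], and parametric search [9]. The new ingredient replaces a minimum of many rows by the shifted average of two of them. Its accuracy depends on a parameter $\chi$ that compares rows with each other, and (1.2) permits $\chi=1$.

Section 2 presents the methods and Section 3 analyzes them. Section 4 treats exact solution and the role of the constant $1$ in (1.2). Examples and conclusions follow in Sections 5 and 6.

## 2. New methods

Let $e=(1,\dots,1)^T$, let $\|\cdot\|$ be the maximum norm, and let $Q(z,\eta)=\{y:\|y-z\|\le\eta\}$. The comparison matrix $\langle M\rangle$ has diagonal entries $|m_{ii}|$ and off-diagonal entries $-|m_{ij}|$. Standard facts on $M$-matrices can be found in [2].

Given splittings $M_a=F_a-G_a$, put $\bar F_s=F_s$ and $\bar F_a=\frac12(F_a+\bar F_{a+1})$, and define $\bar G_a$ likewise. The assumptions of the next lemma are among those of [4, Theorem 3.1]. In condition (3.8) of that paper we read $G_{j-1}$ on the left, as its use in (3.17) there requires.

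**Lemma 2.1.** *Suppose that $F_1,\dots,F_{s-1}$ have positive diagonals, that $C=\langle F_s\rangle-|G_s|$ is a nonsingular $M$-matrix, and that*

$$\langle F_a\rangle\ge\langle\bar F_{a+1}\rangle,\qquad |G_a|\le|\bar G_{a+1}|,\qquad 1\le a<s.$$

*Then (1.2) holds.*

*Proof.* Since $C$ and $M_s$ have positive diagonals, so does $F_s$. For matrices with positive diagonals, $\langle X+Y\rangle\ge\langle X\rangle+\langle Y\rangle$. Downward induction therefore gives $\langle F_a\rangle\ge\langle F_s\rangle$ and $|G_a|\le|G_s|$. Hence $\langle M_a\rangle\ge\langle F_a\rangle-|G_a|\ge C$. It follows that $E\le D_C^{-1}B_C$, and the latter matrix has spectral radius less than $1$. □

We work with the normal form

$$\Phi_i(z):=\min_{a\in A_i}r_{ia}(z)=0,\qquad r_{ia}(z)=z_i-p_{ia}^Tz+w_{ia}(z_i),\qquad 1\le i\le n.\tag{2.1}$$

Here $1\le|A_i|\le s+1$, $\|p_{ia}\|_1<1$, and each $w_{ia}:\mathbb R\to\mathbb R$ is continuous and nondecreasing. Put

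$$\mu_{ia}=1-\|p_{ia}\|_1,\qquad \mu=\min_{i,a}\mu_{ia},\qquad d_{iab}=\|p_{ia}-p_{ib}\|_1 .$$

We omit the subscript $i$ when the row is fixed. Let $\chi\ge1$ be an integer such that

$$d_{iab}\le\chi\,\bigl(2-\|p_{ia}+p_{ib}\|_1\bigr)\qquad\text{for all } i \text{ and all } a,b\in A_i.\tag{2.2}$$

The value $\chi=\lceil1/\mu\rceil$ always works. Joint dominance gives a value independent of $\mu$.

**Lemma 2.2.** *Under (1.2), let $\lambda=(I-E)^{-1}e$. In the variables $z_i/\lambda_i$, the VNCP has the form (2.1), and (2.2) holds strictly with $\chi=1$. If no two of the $M_a$ have entries of opposite sign in the same position, then also*

$$d_{iab}<\mu_{ia}+\mu_{ib}\qquad\text{for all } i \text{ and all } a,b\in A_i.\tag{2.3}$$

*Proof.* We have $\lambda\ge e$ and $E\lambda<\lambda$. Write $M_a=(m^a_{ij})$ and divide row $i$ of $M_az+u_a(z)$ by $m^a_{ii}\lambda_i$. This gives $(p_{ia})_i=0$ and

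$$(p_{ia})_j=-\frac{m^a_{ij}\lambda_j}{m^a_{ii}\lambda_i}\quad(j\ne i),\qquad w_{ia}(t)=\frac{u_{ai}(\lambda_it)}{m^a_{ii}\lambda_i}.$$

The term $z$ in (1.1) corresponds to $p_{i0}=0$ and $w_{i0}=0$. Since $|\alpha-\beta|+|\alpha+\beta|=2\max\{|\alpha|,|\beta|\}$,

$$d_{ab}+\|p_a+p_b\|_1\le 2(E\lambda)_i/\lambda_i<2 .$$

The case $a=b$ gives $\|p_a\|_1<1$. If there are no opposite signs, then $2-\|p_a+p_b\|_1=\mu_a+\mu_b$. □

**Method 2.1 (Paired rows).** *Given $z^{(0)}$ and $\eta_0>0$, do the following for $k=0,1,\dots$, with $h=\eta_k/(2\chi+1)$.*

1. *In each row $i$, evaluate $r_a=r_{ia}(z^{(k)})$ for $a\in A_i$. Choose $a,b\in A_i$, possibly equal, that minimize $r_a+r_b-hd_{ab}$, and put*
$$\bar p_i=\tfrac12(p_a+p_b),\qquad c_i=\tfrac12(r_a+r_b)-hd_{ab}.$$
2. *Let $P$ have rows $\bar p_i^T$. Let $S$ be diagonal, with $S_{ii}=1$ if $c_i\ge0$ and $S_{ii}=-1$ otherwise. Solve*
$$\min\{\xi+he,\ (I-SPS)\xi+|c|\}=0.\tag{2.4}$$
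3. *Set $z^{(k+1)}=z^{(k)}+S\xi$ and $\eta_{k+1}=\eta_k-h=2\chi h$.*

Problem (2.4) is an LCP in the unknown $\xi+he$, with an s.d.d. matrix. It is also an instance of (2.1) with constant $w_{ia}$ and two indices per row. One of the two has $p=0$, so (2.3) holds. The next method applies to all instances with constant $w_{ia}$ that satisfy (2.3). It is a parametric pivoting scheme in the spirit of [12].

**Method 2.2 (Pivoting with deletion).** *Choose any $\pi_i\in A_i$ for each $i$, and repeat the following.*

1. *Let $z(t)$ solve the linear system $r_{i\pi_i}(z)=t\mu_{i\pi_i}$, $1\le i\le n$.*
2. *Let $\bar t$ be the largest zero of the affine functions $\psi_{ia}(t)=r_{ia}(z(t))+t\mu_{ia}$, over all $i$ and $a\in A_i$.*
3. *If $\bar t=0$, return $z(0)$. Otherwise choose $(i,a)$ with $\psi_{ia}(\bar t)=0$, delete $\pi_i$ from $A_i$, and set $\pi_i=a$.*

## 3. Convergence analysis

Monotonicity of $w_{ia}$ gives

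$$y_i-z_i=\|y-z\|\quad\Longrightarrow\quad r_{ia}(y)\ge r_{ia}(z)+\mu_{ia}\|y-z\|\quad\text{for all } a\in A_i.\tag{3.1}$$

Call $y\in Q(z,\eta)$ a *solution relative to* $Q(z,\eta)$ if, for every $i$,

$$y_i>z_i-\eta\ \Rightarrow\ \Phi_i(y)\le0,\qquad y_i<z_i+\eta\ \Rightarrow\ \Phi_i(y)\ge0 .$$

A solution of (2.1) that lies in the cube is a relative solution. A relative solution in the interior of the cube solves (2.1).

**Lemma 3.1.** *Every cube has a relative solution. Problem (2.1) has a unique solution $z^*$, and $\|z-z^*\|\le\|\Phi(z)\|/\mu$ for all $z$.*

*Proof.* The map sending $y$ to the projection of $y-\Phi(y)$ onto the cube has a fixed point by Brouwer's theorem. This point is a relative solution.

Let $y$ be a solution relative to $Q(0,\eta)$, where $\mu\eta>\|\Phi(0)\|$. By (3.1), $y_i=\eta$ would imply $\Phi_i(y)>0$, and $y_i=-\eta$ would imply $\Phi_i(y)<0$. Hence $y$ is interior and solves (2.1). Finally, (3.1) gives $\|\Phi(y)-\Phi(z)\|\ge\mu\|y-z\|$ for all $y,z$, which proves uniqueness and the bound. □

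In particular, (2.4) is uniquely solvable.

**Lemma 3.2.** *In a step of Method 2.1, put $x=S\xi$ and $\ell=x-Px+c$. Then $\|x\|\le h$, and in each row $i$:*

*(I) $\ell_i\ge0$ if $x_i<h$, and $\ell_i\le0$ if $x_i>-h$;*

*(II) $\ell_i\le r_f+x_i-p_f^Tx$ for every $f\in A_i$.*

*Proof.* Equation (2.4) says that $\min\{Sx+he,\ S\ell\}=0$. Suppose that $\|x\|=|x_i|>h$. Then $S_{ii}x_i=\|x\|$, and so

$$0=S_{ii}\ell_i\ge(1-\|\bar p_i\|_1)\|x\|+|c_i|>0,$$

which is impossible. Thus $\|x\|\le h$. Moreover $S_{ii}\ell_i\ge0$, with equality unless $S_{ii}x_i=-h$. This proves (I).

For (II), compare the chosen pair $(a,b)$ with $(f,a)$ and with $(f,b)$:

$$r_b-hd_{ab}\le r_f-hd_{fa},\qquad r_a-hd_{ab}\le r_f-hd_{fb}.$$

Averaging these inequalities gives

$$c_i\le r_f-\tfrac h2(d_{fa}+d_{fb})\le r_f-h\|p_f-\bar p_i\|_1\le r_f-(p_f-\bar p_i)^Tx .$$

Now add $x_i-\bar p_i^Tx$ to both sides. □

**Theorem 3.1.** *Under (2.2), the cubes $Q_k=Q(z^{(k)},\eta_k)$ of Method 2.1 are nested, and every solution relative to $Q_0$ lies in all of them. In particular, if $z^*\in Q_0$, then*

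$$\|z^{(k)}-z^*\|\le\Bigl(\frac{2\chi}{2\chi+1}\Bigr)^k\eta_0 .$$

*For a VNCP satisfying (1.2), scaled as in Lemma 2.2, the choice $\chi=1$ gives the factor $2/3$.*

*Proof.* The inclusion $Q_{k+1}\subset Q_k$ follows from $\|x\|\le h$. A solution relative to $Q_k$ that lies in $Q_{k+1}$ is also a solution relative to $Q_{k+1}$. It therefore suffices to treat one step.

Write $z=z^{(k)}$ and let $y$ be a solution relative to $Q_k$. Put $v=y-z-x$, and suppose that $R=\|v\|=|v_i|>2\chi h$.

**Case 1.** Let $v_i=R$. Then $y_i-z_i\ge R-h>0$, so $\Phi_i(y)\le0$. Also $x_i=y_i-z_i-R<\eta_k-2\chi h=h$, so $\ell_i\ge0$. For every $f\in A_i$ we have $w_f(y_i)\ge w_f(z_i)$, and Lemma 3.2(II) gives

$$r_{if}(y)\ge(r_f+x_i-p_f^Tx)+(v_i-p_f^Tv)\ge\ell_i+\mu_fR>0 .$$

This contradicts $\Phi_i(y)\le0$.

**Case 2.** Let $v_i=-R$. In the same way, $y_i<z_i$ and $x_i>-h$, so $\Phi_i(y)\ge0$ and $\ell_i\le0$. For the chosen pair, (2.2) reads $d_{ab}\le2\chi(1-\|\bar p_i\|_1)$. Therefore

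$$\begin{aligned}\tfrac12\bigl(r_{ia}(y)+r_{ib}(y)\bigr)&\le\tfrac12(r_a+r_b)+(x_i-\bar p_i^Tx)+(v_i-\bar p_i^Tv)\\&\le\ell_i+hd_{ab}-R(1-\|\bar p_i\|_1)\\&\le(2\chi h-R)(1-\|\bar p_i\|_1)<0 .\end{aligned}$$

This contradicts $\Phi_i(y)\ge0$.

Hence $R\le2\chi h=\eta_{k+1}$, that is, $y\in Q_{k+1}$. □

Lemma 3.1 supplies a starting radius. The LCPs need not be solved exactly: if $z^*\in Q_k$ and $\xi$ is computed with error at most $h/2$, then $z^*$ lies within $\eta_k-h/2$ of the new point. For $\chi=1$ this gives the factor $5/6$.

**Theorem 3.2.** *If the $w_{ia}$ are constant and (2.3) holds, Method 2.2 returns $z^*$ after at most $ns$ pivots and $O(n^3s^2)$ arithmetic operations and comparisons. This applies to every VLCP that satisfies (1.2) and has no two matrices with entries of opposite sign in the same position.*

*Proof.* The system in step 1 is s.d.d., so $z(t)=z(0)+tg$, where $g_i=p_{i\pi_i}^Tg+\mu_{i\pi_i}$. A row with $|g_i|=\|g\|$ shows that $\|g\|\le1$. The slope of $\psi_{ia}$ is therefore

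$$\mu_a+\mu_{\pi_i}+(p_{\pi_i}-p_a)^Tg\ge\mu_a+\mu_{\pi_i}-d_{a\pi_i}>0 .$$

Since $\psi_{i\pi_i}(0)=0$, the number $\bar t$ exists and is nonnegative. At $z=z(\bar t)$,

$$r_{ia}(z)\ge-\bar t\mu_{ia}\quad(a\in A_i),\qquad r_{i\pi_i}(z)=\bar t\mu_{i\pi_i}.$$

If $\bar t=0$, then $z$ is the solution.

Let $\bar t>0$. We claim that $R=\|z^*-z\|\le\bar t$. If $z_i^*-z_i=R$ for some $i$, choose $a$ with $r_{ia}(z^*)=0$; then (3.1) gives $0\ge(R-\bar t)\mu_{ia}$. If $z_i-z_i^*=R$, then (3.1) gives $0\le r_{i\pi_i}(z^*)\le(\bar t-R)\mu_{i\pi_i}$. This proves the claim.

The pair $(i,a)$ in step 3 has $a\ne\pi_i$ and $r_{i\pi_i}(z)-r_{ia}(z)=\bar t(\mu_a+\mu_{\pi_i})$. Consequently

$$r_{i\pi_i}(z^*)-r_{ia}(z^*)\ge\bar t(\mu_a+\mu_{\pi_i}-d_{a\pi_i})>0 .$$

Thus deleting $\pi_i$ preserves the solution. There can be at most $\sum_i(|A_i|-1)\le ns$ deletions. After one initial inversion, each pivot costs $O(n^2s)$ operations, using a rank-one update of the inverse. □

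## 4. Exact solution

Now let the $w_{ia}$ be piecewise affine. Each row has a sorted list of at most $K$ breakpoints, and the slopes and intercepts of its functions on the resulting intervals are given. Put

$$\nu=\lceil\log_2(K+1)\rceil,\qquad m=n+s+\nu .$$

An *operation* means an arithmetic operation or a comparison. The numbers $d_{iab}$ are computed once, in $O(n^2s^2)$ operations. If (2.4) is solved by Method 2.2, a step of Method 2.1 then takes $O(nm^2)$ operations. Of these, $O(n^2+ns^2+n\nu)=O(nsm)$ are comparisons.

Simply iterating and rounding would take a number of steps that depends on the bit length of the data. To avoid this, we first determine the distance to the solution within a factor of two.

**Lemma 4.1.** *Assume (2.2) and piecewise affine $w_{ia}$. Given $z^{(0)}$, a number $R$ with*

$$R/2\le\|z^{(0)}-z^*\|\le R$$

*can be computed in $O(\chi^2n^2sm^3)$ operations.*

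*Proof.* Put $\delta=\|z^{(0)}-z^*\|$ and $N=5\chi$. For $R>0$, run $N$ steps of Method 2.1 with $\eta_0=R$. Then $\eta_N\le\exp(-5/3)R<R/4$. Say that $R$ *passes* if

$$\|z^{(N)}-z^{(0)}\|+\eta_N<R,$$

and that it *fails* otherwise.

If $R$ passes, Theorem 3.1 places a solution relative to $Q_0$ in the interior of $Q_0$. That solution is $z^*$, so $\delta<R$. If $\delta\le R/2$, then $z^*\in Q_N$, and the left side of the test is at most $\delta+2\eta_N<R$. Hence

$$R\text{ passes}\ \Rightarrow\ \delta<R,\qquad R\text{ fails}\ \Rightarrow\ \delta>R/2.\tag{4.1}$$

Once the outcomes of earlier comparisons are fixed, every quantity in this test is an affine function of $R$. Indeed, those outcomes fix the pieces of the $w_{ia}$, the pairs, the signs and the pivots. All matrices, and all slopes of the functions $\psi_{ia}$, are then independent of $R$. Quantities that depend on $R$ are only added, compared, or multiplied by constants.

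Following Megiddo [9], run the test with a symbolic $R$. Maintain a nonempty open interval $(R_-,R_+)$, initially $(0,\infty)$, with $R_-/2\le\delta<R_+$. Each comparison asks for the sign of an affine function of $R$. If that sign is not constant on the interval, run the numerical test at the zero of the function. This zero replaces $R_+$ if it passes, and replaces $R_-$ if it fails. By (4.1) the invariant is preserved, and the sign is now constant.

At the end, all $R$ in the interval have the same outcome. If they all pass, (4.1) gives $R_-/2\le\delta\le R_-$, and we return $R_-$. If they all fail, then $R_+$ is finite and $R_+/2\le\delta<R_+$, and we return $R_+$. This argument does not require the outcome to be monotone in $R$.

There are $O(\chi nsm)$ numerical tests, each costing $O(\chi nm^2)$ operations. □

**Theorem 4.1.** *Under (2.2), problem (2.1) with piecewise affine $w_{ia}$ can be solved exactly in*

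$$O\bigl(\chi^2n^3s\,(s+\nu)(n+s+\nu)^3\bigr)$$

*operations. For rational data, all numbers computed have bit length polynomial in $\chi$ and the input length. In particular, a VNCP that satisfies (1.2) and has piecewise affine $u_a$ is solvable in strongly polynomial time.*

*Proof.* The algorithm works in phases. For each row it maintains a closed interval $J_i$ containing $z_i^*$, and a set $A_i'\subset A_i$ containing an index $a$ with $r_{ia}(z^*)=0$. Initially $J_i=\mathbb R$ and $A_i'=A_i$. Method 2.1 is always applied to the original problem.

**Step 1: a reference point.** Call row $i$ *unresolved* if $J_i$ has breakpoints in its interior, and let $\tau_i$ be a median one.

In any other row, $w_a(t)=\alpha_at+\beta_a$ on $J_i$, with $\alpha_a\ge0$. Put

$$\hat p_a=\frac{p_a}{1+\alpha_a},\qquad \hat r_a(z)=z_i-\hat p_a^Tz+\frac{\beta_a}{1+\alpha_a},\qquad \hat d_{ab}=\|\hat p_a-\hat p_b\|_1 .$$

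Then $\hat r_a(z^*)=r_{ia}(z^*)/(1+\alpha_a)$. The vectors $\hat p_a$ still satisfy (2.2). Indeed, the function

$$(t,t')\mapsto\|tp_a-t'p_b\|_1+\chi\|tp_a+t'p_b\|_1$$

is convex, and it is at most $2\chi$ at the four corners of $[0,1]^2$ because $\chi\ge1$.

If two indices in $A_i'$ have the same $\hat p$, their functions $\hat r$ differ by a constant. Delete the index of the larger function, or either index in a tie. After these deletions, choose $a,b\in A_i'$ maximizing $\hat d_{ab}$, with $a=b$ if only one index remains.

Define $z^{(0)}$ by $z_i=\tau_i$ in the unresolved rows and by $\hat r_a(z)+\hat r_b(z)=0$ in the others. This is an s.d.d. linear system.

**Step 2: proximity.** Let $\mathcal G$ consist of the functions $z_i-\tau_i$ for the unresolved rows, and the functions $(\hat r_f-\hat r_{f'})/\hat d_{ff'}$ for distinct $f,f'\in A_i'$ in the other rows. Each $g\in\mathcal G$ satisfies $|g(y)-g(z)|\le\|y-z\|$. Put $\theta=\max_{g\in\mathcal G}|g(z^*)|$, with $\theta=0$ if $\mathcal G$ is empty. We claim that

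$$\delta:=\|z^{(0)}-z^*\|\le2\chi\theta.\tag{4.2}$$

Choose a row in which $\delta$ is attained. If it is unresolved, then $\delta\le\theta$. Otherwise let $(a,b)$ be its chosen pair and put $\bar p=\frac12(\hat p_a+\hat p_b)$. Some $f\in A_i'$ has $\hat r_f(z^*)=0$. Since $\hat d_{ab}$ is maximal, both $\hat r_a(z^*)$ and $\hat r_b(z^*)$ lie in $[0,\theta\hat d_{ab}]$. Hence

$$(1-\|\bar p\|_1)\,\delta\le\tfrac12\bigl(\hat r_a(z^*)+\hat r_b(z^*)\bigr)\le\theta\hat d_{ab}\le2\chi\theta\,(1-\|\bar p\|_1),$$

which proves (4.2).

**Step 3: progress.** Compute $R$ by Lemma 4.1. If $R=0$, return $z^{(0)}$. Otherwise run Method 2.1 from $Q(z^{(0)},R)$ until it gives a cube $Q(z,\eta)$ with $\eta\le R/(9\chi)$. This takes $O(\chi\log(2\chi))$ steps, and the cube contains $z^*$.

By (4.2), $\theta\ge R/(4\chi)>2\eta$. Thus some $g\in\mathcal G$ has $|g(z)|>\eta$, and for any such $g$ the numbers $g(z)$ and $g(z^*)$ have the same sign. If $g=z_i-\tau_i$, cut $J_i$ at $\tau_i$ and keep the part containing $z_i^*$. Otherwise we know which of $\hat r_f(z^*)$ and $\hat r_{f'}(z^*)$ is strictly larger, and we delete its index from $A_i'$.

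**Step 4: cost.** A row admits at most $\nu$ cuts and $s$ deletions, so there are at most $n(s+\nu)+1$ phases. The cost of each is bounded as in Lemma 4.1. This gives the operation count.

Only breakpoints and index sets pass from one phase to the next. Thus each reference point solves a linear system formed directly from the input. For fixed comparison outcomes, a step of Method 2.1 is an affine map of $(z,\eta)$. Its coefficients, and those of its intermediate results, have polynomial bit length. A run composes $O(\chi\log(2\chi))$ such maps, and each value of $R$ used is the zero of an affine function obtained in this way. This proves the bound on bit lengths.

The last assertion follows from Lemma 2.2 with $\chi=1$. □

Consider a turn-based stochastic game with $n$ states and at most $s+1$ actions per state. Action $a$ at state $i$ pays $c_{ia}$, moves according to a nonnegative vector $q_{ia}$, and stops with probability $\mu_{ia}=1-\|q_{ia}\|_1>0$. The value $v_i$ is the maximum or the minimum of $c_{ia}+q_{ia}^Tv$ over $a$, depending on the owner of state $i$.

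**Corollary 4.1.** *Let $\chi\ge1$ be an integer such that any two actions at the same state satisfy*

$$\|q_{ia}-q_{ib}\|_1\le\chi(\mu_{ia}+\mu_{ib}).$$

*Then the values can be computed exactly in $O(\chi^2n^3s^2(n+s)^3)$ operations.*

*Proof.* Let $\sigma_i=1$ at maximizing states and $\sigma_i=-1$ at minimizing states. In the variables $z_i=\sigma_iv_i$, the value equations are (2.1) with $(p_{ia})_j=\sigma_i\sigma_j(q_{ia})_j$ and $w_{ia}=-\sigma_ic_{ia}$. The assumption becomes (2.2). □

A fixed discount factor gives a fixed $\chi$, so this class contains that of [5], although our polynomial is larger. The inclusion is strict. If all $q_{ia}$ at each state lie below a common probability vector, then $\chi=1$ works, however small the stopping probabilities are.

We next show that the constant $1$ in (1.2) cannot be raised without settling the general s.d.d. case.

**Theorem 4.2.** *Fix a rational $\varepsilon\in(0,1)$. Every VLCP with s.d.d. matrices reduces in strongly polynomial time to a VLCP of order $2n$ with s.d.d. matrices and $\rho(E)<1+\varepsilon$. A strongly polynomial algorithm for the latter class would therefore give one for all discounted turn-based stochastic games.*

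*Proof.* Divide the rows by their diagonal entries, so that $M_a=I-P_a$ and $\gamma=\max_a\|P_a\|_\infty<1$. Put $t=\varepsilon/s$, and let $\beta$ be the midpoint of the interval $\bigl(\frac{1-t}{1-t\gamma},1\bigr)$. Define

$$\widehat M_a=\begin{pmatrix}I-tP_a&-\frac{1-t}{\beta}I\\-\beta I&I\end{pmatrix},\qquad \widehat u_a=\begin{pmatrix}tu_a\\0\end{pmatrix}.$$

These matrices are s.d.d., since $t\gamma+(1-t)/\beta<1$ and $\beta<1$. The row sums of their matrix $E$ are at most $\max\{st\gamma+(1-t)/\beta,\ \beta\}<1+\varepsilon$.

At the solution $(z,y)$ we have $z\ge0$, so the second block gives $y=\beta z$. The residuals of the first block are then $t(M_az+u_a)$. Hence $z$ solves the original VLCP.

Finally, write a discounted game in the form (2.1), as in Corollary 4.1, repeating actions to equalize their numbers. Shift all variables by $\|\Phi(0)\|/\mu$. By Lemma 3.1 the shifted solution is nonnegative. It is therefore the unique solution of the s.d.d. VLCP obtained by including $z$ in the minimum. □

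## 5. Examples

**Example 5.1.** In Examples 4.1 and 4.2 of [4], both system matrices are $Z$-matrices with diagonal $4I$, and $|B_{M_2}|\le|B_{M_1}|$. Thus $E$ is the Jacobi matrix of the irreducibly diagonally dominant matrix $M_1$, and (1.2) holds. In the first example, $\rho(E)=\cos(\pi/(\sqrt n+1))$, which tends to $1$ as the grid is refined.

The nonlinear terms there are $t/(1+t)$ and $\arctan t$. Only their values for $t\ge0$ affect the solution, so we extend them by zero for $t<0$. Theorem 3.1 gives the factor $2/3$ on every grid, also after adding arbitrary constant terms. If the nonlinear terms are replaced by constants, Theorem 3.2 gives at most $2n$ pivots.

**Example 5.2.** Let $n=3$, let $(Cz)_i=z_{i+1}$ with indices modulo $3$, and take

$$M_1=I+\gamma C,\qquad M_2=I-\gamma C,\qquad \tfrac23\le\gamma<1 .$$

The Jacobi splittings satisfy Lemma 2.1, and (2.2) holds with $\chi=1$ without scaling.

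For $u_1=-2(1-\gamma)e$ and $u_2=-(1-\gamma)e$, the solution is $z^*=e$. A Newton step from $0$ selects the rows of $M_1$. It leaves the error $(3\gamma-1)/(1+\gamma)$, which tends to the initial error $1$ as $\gamma\to1$. Method 2.1, started from $Q(0,1)$, selects the pair $(1,2)$ in every row. It gives $z^{(1)}=e/3$, with error exactly $2/3$.

For these matrices, no fixed $c\ne0$ makes the solution a minimizer of $c^Tz$ over $\{z\ge0,\ M_az+u_a\ge0,\ a=1,2\}$ for all constant $u_a$. To see this, take any $S=\operatorname{diag}(\sigma_1,\sigma_2,\sigma_3)$ with $\sigma_i=\pm1$. Choose the $u_a$ so that $z^*=e$ and exactly the rows of $I-\gamma SC$ are active. Optimality requires $c=(I-\gamma SC)^Ty$ with $y\ge0$, and then

$$(1-\gamma^3\sigma_1\sigma_2\sigma_3)\,y_j=c_j+\gamma\sigma_{j-1}c_{j-1}+\gamma^2\sigma_{j-1}\sigma_{j-2}c_{j-2}.$$

Varying the signs gives $c_j\ge\gamma|c_{j-1}|+\gamma^2|c_{j-2}|$. Since $\gamma+\gamma^2>1$, summing over $j$ forces $c=0$. The usual linear programming formulation for $Z$-matrices thus does not extend to jointly dominant matrices.

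## 6. Conclusions

The dominance relations used in [4] place the VNCP in a tractable class. Under the weaker condition (1.2), with componentwise continuous nondecreasing nonlinear terms, each ordinary LCP reduces the error bound by one third. Piecewise affine problems in this class can be solved in strongly polynomial time.

These are worst-case complexity results. One LCP costs more than one splitting sweep, and we make no claim about computing times in practice. It remains open whether $O(ns)$ pivots suffice for every jointly dominant VLCP with arbitrary signs and arbitrary $s$.

## References

1. M. Akian, S. Gaubert, Policy iteration for perfect information stochastic mean payoff games with bounded first return times is strongly polynomial, arXiv:1310.4953, 2013.
2. A. Berman, R. Plemmons, *Nonnegative matrices in the mathematical sciences*, Philadelphia: SIAM, 1994.
3. R. Cottle, G. Dantzig, A generalization of the linear complementarity problem, *J. Comb. Theory*, **8** (1970), 79–90.
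4. W. Guo, X. Lu, H. Zheng, A two-step iteration method for solving vertical nonlinear complementarity problems, *AIMS Mathematics*, **9** (2024), 14358–14375.
5. T. Hansen, P. Miltersen, U. Zwick, Strategy iteration is strongly polynomial for 2-player turn-based stochastic games with a constant discount factor, *J. ACM*, **60** (2013), Article 1.
6. M. Hladík, H. Moosaei, F. Hashemi, S. Ketabchi, P. Pardalos, An overview of absolute value equations: from theory to solution methods and challenges, arXiv:2404.06319, 2024.
7. D. Hochbaum, J. Shanthikumar, Convex separable optimization is not much harder than linear optimization, *J. ACM*, **37** (1990), 843–862.
8. L. Klaus, A strongly polynomial reduction for linear programs over grids, arXiv:1405.1827, 2014.
9. N. Megiddo, Combinatorial optimization with rational objective functions, *Math. Oper. Res.*, **4** (1979), 414–424.
10. F. Mezzadri, A modulus-based formulation for the vertical linear complementarity problem, *Numer. Algor.*, **90** (2022), 1547–1568.
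11. OpenAI, Turn-based stochastic mean-payoff games in deterministic quasipolynomial time, preprint, October 2026, github.com/openai/math.
12. J. Pang, R. Chandrasekaran, Linear complementarity problems solvable by a polynomially bounded pivoting algorithm, *Math. Program. Stud.*, **25** (1985), 13–27.
13. M. Radons, Direct solution of piecewise linear systems, arXiv:1611.09643, 2016.
14. É. Tardos, A strongly polynomial algorithm to solve combinatorial linear programs, *Oper. Res.*, **34** (1986), 250–256.
15. Y. Wang, X. Mu, A class of matrix splitting-based fixed-point iteration method for the vertical nonlinear complementarity problem, arXiv:2501.07873, 2025.
16. S. Xie, Z. Yang, H. Xu, A modulus-based matrix splitting method for the vertical nonlinear complementarity problem, *J. Appl. Math. Comput.*, **69** (2023), 2987–3003.
17. Y. Ye, The simplex and policy-iteration methods are strongly polynomial for the Markov decision problem with a fixed discount rate, *Math. Oper. Res.*, **36** (2011), 593–603.
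18. C. Zhang, X. Chen, N. Xiu, Global error bounds for the extended vertical LCP, *Comput. Optim. Appl.*, **42** (2009), 335–352.
19. Approximating the values of concurrent stochastic games in polynomial time, preprint, arXiv:2612.28612, 2026.
20. Strongly polynomial linear programming, preprint, 24 November 2026, as cited in [19].
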